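# Exact Limits of Controller-Accelerated Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A PID controller can make Temporal Difference (TD) learning forget its initialization faster. So can a larger learning rate, and both may amplify sampling noise. We determine how much acceleration is possible at equal noise in long-horizon tasks. Consider any method that updates the value function by a scheduled linear combination of past TD errors, and measure its noise in a mode of the transition matrix with eigenvalue $q\in[0,1)$. As the discount factor tends to one, the largest factor by which its guaranteed rate can exceed that of TD Learning is exactly

$$S(q)=\frac{\pi^2(1+q)^3}{8\big(\sqrt{1-q^2}+q\arccos(-q)\big)^2}.$$

This factor decreases from $\pi^2/8\approx1.234$ at $q=0$ to $1$ as $q\to1$. Finite-order controllers approach it, and an explicit PD controller reaches $1.207$ at $q=0$. We also construct environments in which the same limit holds even if the gains are tuned to the environment and adapted to the samples.

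## 1 Introduction

TD Learning (Sutton, 1988) is the basic sample-based algorithm for evaluating a policy in a Markov Decision Process (MDP). Its error has two sources. The optimization error comes from the initialization, and decays slowly when the discount factor $\gamma$ is close to $1$. The statistical error comes from the samples. The learning rate trades one for the other.

Bedaywi, Rakhsha, and Farahmand (2024) introduced PID TD Learning, which passes the TD errors through a Proportional-Integral-Derivative controller. They proved that suitable gains improve the decay exponent in their bound on the optimization error. They also gave a mechanism for adapting the gains, and proposed more sophisticated controllers as a research direction.

The statistical term of their bound depends on the gains too. A better exponent may therefore be a real improvement, or only a different point on the trade-off that TD Learning already offers. For example, a proportional controller with gain $2$ is TD Learning with a doubled learning rate.

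In this work, we find the best trade-off that any controller can achieve. Our contributions are:

- A lower bound for methods with arbitrary memory and time-varying gains. At equal statistical error, the speed-up over TD Learning is at most $S(q)\le\pi^2/8$ (Section 4.1).
- Finite-order controllers that approach $S(q)$, and closed-form PD gains that come close to it (Section 4.2).
- A finite-time lower bound on a single environment, which covers every rule for tuning or adapting gains that are shared across states (Section 5).

Since $S(q)\to1$ as $q\to1$, no controller improves the trade-off of TD Learning by a fixed constant factor in all long-horizon tasks.

## 2 Background

We fix a policy $\pi$ in a finite MDP with rewards in $[0,1]$ and discount factor $\gamma$. We call the resulting Markov reward process the *environment*. Its transition matrix is $P$, its Bellman operator is $T^\pi V=r^\pi+\gamma PV$, and its value function is $V^\pi$.

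We use the synchronous setting of Bedaywi et al. (2024, Section 4.2). At iteration $t$, a fresh dataset provides a reward $R_{x,t}$ and a next state $X'_{x,t}$ for every state $x$. We write

$$(\hat T_tV)(x)=R_{x,t}+\gamma V(X'_{x,t}),\qquad \widehat{\mathrm{BR}}_t=\hat T_tV_t-V_t,\qquad e_t=V_t-V^\pi .$$

### 2.1 PID TD Learning

Starting from $V'_0=V_0$ and $z_0=0$, PID TD Learning performs

$$
\begin{aligned}
V_{t+1}&=V_t+\mu(t)\big[\kappa_p\widehat{\mathrm{BR}}_t+\kappa_I(\beta z_t+\alpha\widehat{\mathrm{BR}}_t)+\kappa_d(V_t-V'_t)\big],\\
z_{t+1}&=z_t+\mu(t)\big[\beta z_t+\alpha\widehat{\mathrm{BR}}_t-z_t\big],\\
V'_{t+1}&=V'_t+\mu(t)\big[V_t-V'_t\big].
\end{aligned}
$$

TD Learning is the case $(\kappa_p,\kappa_I,\kappa_d)=(1,0,0)$. For $\mu(t)=\epsilon/(t+T)$, Theorem 2 of Bedaywi et al. (2024) gives a bound of the form

$$\mathbb E\|e_t\|_\infty^2\le c\,\|e_0\|_\infty^2\Big(\frac{T}{t+T}\Big)^{\epsilon(1-\rho)}+\frac{c'}{t+T}.\tag{1}$$

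Here $\rho$ is the spectral radius of PID Value Iteration (Farahmand and Ghavamzadeh, 2021). The constants depend on the environment and on the parameters of the algorithm.

## 3 Span Methods and Linear Controllers

A *span method* is an algorithm whose iterates satisfy

$$V_t=V_0+\sum_{j<t}K_{tj}\,\widehat{\mathrm{BR}}_j\tag{2}$$

for real scalars $K_{tj}$. It is *scheduled* if these are fixed numbers, which may depend on $\gamma$ but not otherwise on the environment or on $V_0$. By induction, PID TD Learning is a span method. This remains true with time-varying gains and separate learning rates for $V$, $z$, and $V'$.

Our upper bounds use a much smaller class. A *linear controller* of order $d$ consists of a matrix $F\in\mathbb R^{d\times d}$, a column $B$, and a row $C$. We require that $F$ is Hurwitz, meaning that its eigenvalues have negative real parts, and that the transfer function $f(s)=C(sI-F)^{-1}B$ has $f(0)=1$. The algorithm stores $\xi_t(x)\in\mathbb R^d$ at each state, starts from $\xi_0(x)=-F^{-1}BV_0(x)$, and performs

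$$\xi_{t+1}(x)=\xi_t(x)+\mu(t)\big[F\xi_t(x)+B\,(\hat T_tV_t)(x)\big],\qquad V_t(x)=C\xi_t(x).\tag{3}$$

The bracket equals $(F+BC)\xi_t(x)+B\,\widehat{\mathrm{BR}}_t(x)$, and $(F+BC)\xi_0(x)=0$. Hence (3) is a scheduled span method. TD Learning has $f(s)=1/(s+1)$.

## 4 Theoretical Limits

We first define the two quantities being traded. They correspond to the two terms in (1).

**Definition 1.** A scheduled span method has *rate* $a>1/2$ if, for every environment with discount factor $\gamma$, there is $c<\infty$ such that

$$\mathbb E\|e_t\|_\infty^2\le c\,\|e_0\|_\infty^2\,t^{-2a}+c/t\qquad\text{for all }V_0\text{ and all }t\ge1.$$

The constant $c$ may depend on the environment in any way.

**Definition 2.** A *$q$-mode* is an environment together with a real vector $\ell$ such that $\ell^\top P=q\ell^\top$ and $\sigma^2=\mathrm{Var}[\ell^\top\hat T_0V^\pi]>0$. The *noise level* of a method in this mode is

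$$v=\limsup_{t\to\infty}\ t\,\mathbb E[(\ell^\top e_t)^2]/\sigma^2,\qquad\text{starting from }V_0=V^\pi .$$

The simplest example has one state with a random reward, which repeats with probability $q$ and otherwise moves to an absorbing state with a constant reward. There, $v$ is the normalized coefficient of $1/t$ in $\mathbb E\|e_t\|_\infty^2$.

Our baseline is TD Learning with $\mu(t)=\epsilon/(t+T)$ and $T\ge\epsilon$. The mean of a constant initial error decays as $t^{-\epsilon(1-\gamma)}$, so rate $a$ requires $\epsilon\ge a/(1-\gamma)$. Any larger $\epsilon$ suffices, and the noise level is $\epsilon^2/(2\epsilon(1-\gamma q)-1)$, as the proof of Lemma 5 shows. As $\gamma\to1$, the best noise level of TD Learning at rate $a$ is therefore asymptotic to

$$v^{\mathrm{TD}}=\frac{a}{2(1-q)(1-\gamma)}.$$

Because this is linear in $a$, dividing the noise by a factor at equal rate is equivalent to multiplying the rate by that factor at equal noise.

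### 4.1 Lower Bound

Define

$$k(q)=\sqrt{1-q^2}+q\arccos(-q),\qquad S(q)=\frac{\pi^2(1+q)^3}{8\,k(q)^2}.$$

We have $S(0)=\pi^2/8$ and $S(1)=1$, and $S$ is decreasing. Indeed, with $q=-\cos\theta$, the inequality $S'<0$ becomes $\theta>3\sin\theta/(2+\cos\theta)$. The difference of the two sides vanishes at $0$ and has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2$.

**Theorem 1 (Limit of acceleration).** *Fix $q\in[0,1)$ and $\delta>0$. There is $\gamma_0<1$ such that for $\gamma\in[\gamma_0,1)$, every scheduled span method with rate $a$ satisfies, in every $q$-mode,*

$$v\ \ge\ (1-\delta)\,\frac{v^{\mathrm{TD}}}{S(q)}.$$

The noisy environment in this theorem is arbitrary. A method that guarantees rate $a$ pays this price in every environment that has a $q$-mode.

The proof is in Appendix A. The mean error of a span method is $p_t(\gamma P)e_0$ for a polynomial $p_t$ with $p_t(1)=1$. We show that the total variance of the first $t$ iterates bounds an area integral of $\log|p_t|$, whatever the coefficients are. We then find how large this integral must be if $p_t$ is small on the disc of radius $\gamma$. An explicit conformal map solves this extremal problem and produces $S(q)$.

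### 4.2 Matching Controllers

The constant cannot be improved, and approaching it does not require time-varying gains.

**Theorem 2 (Attainability).** *Fix $q\in[0,1)$ and $\delta>0$. There is a linear controller, depending only on $q$ and $\delta$, with the following property. For each $a>1/2$ and all $\gamma$ sufficiently close to $1$, some learning rate $\mu(t)=\epsilon/(t+T)$ gives rate $a$ and, in every $q$-mode,*

$$v\ \le\ (1+\delta)\,\frac{v^{\mathrm{TD}}}{S(q)}.$$

The order of our controller grows as $\delta\to0$. Most of the improvement is already available within PID TD Learning.

**Proposition 1.** *PID TD Learning with*

$$\kappa_d=\frac{1}{1+\sqrt{2/(1-q)}},\qquad \kappa_p=\frac{\kappa_d}{1-q},\qquad\kappa_I=0$$

*satisfies the conclusion of Theorem 2 with $S(q)$ replaced by $1/(1-\kappa_d^2)$.*

| $q$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Speed-up of the PD gains above | 1.2071 | 1.1250 | 1.0345 | 1.0044 |
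| Limit $S(q)$ | 1.2337 | 1.1375 | 1.0364 | 1.0045 |

At $q=0$, the gains are $\kappa_p=\kappa_d=\sqrt2-1$. An integral term, a higher order, and a gain schedule can together improve on them by only about $2.2\%$. Both results are proved in Appendix B.

## 5 Gain Adaptation

Theorem 1 asks one schedule to work in every environment. One might hope to avoid it by tuning the gains to the environment or by adapting them during the run. We now construct an environment in which neither helps.

The environment has three parts:

- A deterministic cycle of $n$ states, each with reward $1/2$.
- An absorbing state with reward $1/2$.
- A set of $m$ noisy states. Each repeats with probability $q$ and otherwise moves to the absorbing state. Its reward is $1/2\pm\sigma$ with a fair sign, where $0<\sigma\le1/2$.

All signs and transitions are independent. The function $V^\pi$ is constant, and we let $e_0$ be the indicator of one state of the cycle. The two errors then occur in different parts of the environment:

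$$\mathrm{Opt}_t=\sum_{x\text{ in the cycle}}|e_t(x)|,\qquad \mathrm{Stat}_t=\frac1{m\sigma^2}\sum_{x\text{ noisy}}e_t(x)^2 .$$

A span method is *adaptive* if each $K_{tj}$ is a measurable function of the environment and of the samples from iterations before $t$. This includes synchronous versions of the gain adaptation of Bedaywi et al. (2024) and of Anderson acceleration.

**Theorem 3 (Limit of gain adaptation).** *Fix $q\in[0,1)$ and $\delta\in(0,1)$. There is $\gamma_0<1$ such that the following holds for $\gamma\in[\gamma_0,1)$, $\Delta\in(0,1/2]$, and $t\ge1$. Let*

$$N=\frac{\log(1/\Delta)}{2(1-q)(1-\gamma)S(q)},\qquad n\ge10N,\qquad m\ge 800\,t^2N/\delta^3 .$$

*For every adaptive span method, with probability at least $1-\delta$, either $\mathrm{Opt}_t>\Delta$ or*

$$\sum_{j\le t}\mathrm{Stat}_j\ \ge\ (1-\delta)N-\frac{\log(t+1)}{(1-q^2)^2}.\tag{4}$$

The proof is in Appendix C. To interpret the bound, suppose that $\mathrm{Stat}_j$ must stay below a small level $\bar v$. Unless $1/\bar v$ is exponentially large in $N$, reaching $\mathrm{Opt}_t\le\Delta$ takes at least about $N/\bar v$ iterations.

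TD Learning with a small constant learning rate $\mu$ has

$$\mathrm{Opt}_t=(1-\mu(1-\gamma))^t,\qquad \mathbb E\,\mathrm{Stat}_j\le(1+O(\mu))\frac{\mu}{2(1-q)}.$$

At expected noise $\bar v$, it therefore needs about $S(q)N/\bar v$ iterations. For $q$ close to $1$, it is optimal here up to a factor arbitrarily close to $1$.

If $\sigma^2\le(1-q)/4$, this environment is $q$-deterministic in the sense of Bedaywi et al. (2024, Definition 1). Their Proposition 1 shows that the optimization error can dominate in nearly deterministic environments. Theorem 3 shows that near-determinism alone does not allow a controller to reduce that error faster at equal noise.

## 6 Related Work

Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds for span methods with exact Bellman operators. Li, Lan, and Pananjady (2021) prove separate lower bounds on the deterministic and stochastic errors of policy evaluation. They nearly match both with a variance-reduced algorithm that evaluates each sample at several points, and so lies outside (2). These results do not give the exchange rate between the two errors.

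The closest results are in optimization. Mohammadi, Razaviyayn, and Jovanović (2022) bound from below the product of settling time and noise amplification. Their bounds are tight in order, and concern two-step momentum with constant parameters on strongly convex quadratics. Van Scoy and Lessard (2021) study the same trade-off for time-invariant methods and, as we do, measure noise at the query point. Our results concern the nonsymmetric Bellman equation, allow unlimited memory and time-varying or adaptive coefficients, and identify the leading constant.

Our tools have classical sources. Using logarithmic integrals to expose the limits of time-invariant feedback goes back to Bode; see Freudenberg and Looze (1985). Lemma 2 adapts the determinant argument behind Carleman's resolvent inequality (Gohberg and Krein, 1969). Lemma 3 uses the method of quadrature domains for subharmonic functions (Sakai, 1982). The covariance calculation in Lemma 5 is standard in stochastic approximation; see Devraj and Meyn (2017) for its use in reinforcement learning.

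## 7 Conclusion

We found the exact long-horizon limit on accelerating TD Learning by feedback from its TD errors at equal noise. The limit is at most $\pi^2/8$, it tends to $1$ in slowly mixing modes, and a PD controller nearly attains it.

The results have some limitations. They concern synchronous policy evaluation, with $q$ fixed as $\gamma\to1$. The matching controllers are designed for one value of $q$, and may be noisier than TD Learning in other modes. Larger gains are not excluded on restricted classes such as reversible chains. Finally, the bounds apply to the iterates at which TD errors are evaluated, which are the outputs of PID TD Learning. They do not cover a separately averaged output, matrix gains, sample reuse, or a learned model.

## References

- M. Bedaywi, A. Rakhsha, and A.-m. Farahmand. PID accelerated temporal difference algorithms. arXiv:2407.08803, 2024.
- A. M. Devraj and S. Meyn. Zap Q-learning. *NeurIPS*, 2017.
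- A.-m. Farahmand and M. Ghavamzadeh. PID accelerated value iteration algorithm. *ICML*, 2021.
- J. S. Freudenberg and D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Transactions on Automatic Control*, 1985.
- I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.
- V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.
- L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. Third edition, North-Holland, 1990.
- J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.
- T. Li, G. Lan, and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109, 2021.
- H. Mohammadi, M. Razaviyayn, and M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.
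- M. Sakai. *Quadrature Domains*. Springer, 1982.
- R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.
- B. Van Scoy and L. Lessard. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.

## A Proofs for the Lower Bound (Section 4.1)

We introduce some notation and prove four lemmas before the theorem. Fix $q\in[0,1)$ and $t\ge1$, and put $\lambda=\gamma q$. Let $K=(K_{ij})_{0\le i,j\le t}$ be the strictly lower triangular matrix in (2). Define

$$p_i(\zeta)=1+(\zeta-1)\sum_{j<i}K_{ij}\,p_j(\zeta),\qquad G=(I+(1-\lambda)K)^{-1}K,\qquad E_t=\|G\|_F^2 .$$

Then $p_i(1)=1$, and $G$ is strictly lower triangular. We write $dA$ for planar area and $\log^+=\max(\log,0)$.

**Lemma 1.** *A scheduled span method satisfies $\mathbb Ee_t=p_t(\gamma P)e_0$. In a $q$-mode with $e_0=0$,*

$$\sigma^2E_t\le\sum_{i\le t}\mathbb E[(\ell^\top e_i)^2].$$

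*Proof.* The noises $W_j=\hat T_jV_j-T^\pi V_j$ are martingale differences, and $\widehat{\mathrm{BR}}_j=(\gamma P-I)e_j+W_j$. Taking expectations in (2) gives the first claim.

Now let $e_0=0$. Multiplying (2) by $\ell^\top$ and solving the triangular system gives

$$\ell^\top e_i=\sum_jG_{ij}\,\ell^\top W_j.\tag{5}$$

The function $V\mapsto\mathrm{Var}[\ell^\top\hat T_0V]$ is convex, and $\mathbb EV_j=V^\pi$. By Jensen's inequality, $\mathbb E[(\ell^\top W_j)^2]\ge\sigma^2$. The terms in (5) are orthogonal, which proves the second claim. ∎

The next three lemmas are deterministic.

**Lemma 2.** *Let $L_t=\sqrt{t+1}\,(1+\sqrt{E_t})^2$. There is a polynomial $g$ such that*

$$|p_t(\zeta)|\le2L_t\max(1,|g(\zeta-\lambda)|),\qquad \int_{\mathbb C}\log^+|g(1/w)|\,dA(w)\le\frac\pi2(E_t+1).$$

*Moreover, for every $\zeta\in\mathbb C$,*

$$\log|p_t(\zeta)|\le\log(2L_t)+\tfrac12(E_t+1)|\zeta-\lambda|^2.\tag{6}$$

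*Proof.* The vector $p=(p_i)_{i\le t}$ satisfies $p=b+(\zeta-\lambda)Gp$, where $b=\mathbf 1-(1-\lambda)G\mathbf 1$. Let $u^\top$ be the last row of $G$. With $w=1/(\zeta-\lambda)$,

$$p_t(\zeta)=b_t+L_t\,g(1/w),\qquad g(1/w):=u^\top(wI-G)^{-1}b/L_t .$$

Since $G$ is nilpotent, $g$ is a polynomial with $g(0)=0$. We have $\|b\|_2\le\sqrt{t+1}(1+\sqrt{E_t})$ and $\|u\|_2\le\sqrt{E_t}$. Thus $|b_t|\le L_t$, which gives the first inequality, and $\|bu^\top\|_F\le L_t$.

Let $\nu_i(\theta)$ be the eigenvalues of $G_\theta=G+e^{i\theta}bu^\top/L_t$. The matrix determinant lemma gives

$$1-e^{i\theta}g(1/w)=\prod_i\big(1-\nu_i(\theta)/w\big).$$

The average of $\log|1-e^{i\theta}c|$ over $\theta$ is $\log^+|c|$. It follows that for any radius $\varrho\ge|\nu|$,

$$\int_{|w|<\varrho}\log|1-\nu/w|\,dA=2\pi\int_0^{|\nu|}r\log(|\nu|/r)\,dr=\frac\pi2|\nu|^2.$$

Take log-moduli in the product formula, integrate over a large disc, and average over $\theta$. Schur's inequality $\sum_i|\nu_i(\theta)|^2\le\|G_\theta\|_F^2$ yields

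$$\int_{\mathbb C}\log^+|g(1/w)|\,dA\le\frac\pi2\cdot\frac1{2\pi}\int_0^{2\pi}\|G_\theta\|_F^2\,d\theta\le\frac\pi2(E_t+1),$$

because the cross term averages to zero.

Finally, $\log^+|g(1/w)|$ is subharmonic for $w\neq0$. Its value at $w$ is at most its average over the open disc with center $w$ and radius $|w|$. This average is at most $(E_t+1)/(2|w|^2)$, which proves (6). ∎

For $\gamma>q$, consider the Möbius map

$$\zeta(y)=\gamma\,\frac{1+qy}{y+q}=\lambda+\frac{\gamma(1-q^2)}{y+q}.$$

It maps the unit circle to $|\zeta|=\gamma$. It sends $-q$ to $\infty$, and it sends $y_*=(\gamma-q)/(1-\gamma q)\in(0,1)$ to $1$.

**Lemma 3.** *For $\gamma$ close to $1$, there is $D=D(\gamma,q)>\pi$ with*

$$\lim_{\gamma\to1}(1-\gamma)D=\frac{2k(q)^2}{\pi}\cdot\frac{1-q}{1+q}$$

*such that every polynomial $p$ with $p(1)=1$ satisfies*

$$(D-\pi)\log\frac1{\max_{|\zeta|=\gamma}|p(\zeta)|}\le\int_{|y|<1}\log^+|p(\zeta(y))|\,dA(y).$$

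*Proof.* **Step 1: a conformal map.** For $h>0$, let $r=\sqrt{1+h^2-q^2}$ and

$$\Phi(s)=\frac{r^2-q^2s^2}{h^2-s^2}=q^2+\frac{(1+h^2)(1-q^2)}{h^2-s^2}.$$

The function $\Phi(i\omega)$ is positive, decreases in $|\omega|$, and equals $1$ at $\omega=\pm1$. For $\operatorname{Re}s>0$, define

$$Y(s)=\frac{r-qs}{h+s}\,e^{-J(s)},\qquad J(s)=\frac1\pi\int_0^1\frac{s\log\Phi(i\omega)}{s^2+\omega^2}\,d\omega .$$

The real part of $J$ is the Poisson integral of the Lipschitz function $\frac12\mathbf 1_{|\omega|\le1}\log\Phi(i\omega)$. Hence $Y$ extends continuously to the closed half-plane. It is analytic at infinity, and

$$Y(0)=1,\qquad Y(\infty)=-q,\qquad|Y(i\omega)|^2=\min(1,\Phi(i\omega)).$$

Put $\varphi(s)=s\arctan s$. Integration by parts gives

$$J'(s)=\frac1\pi\int_0^1\frac{\omega}{s^2+\omega^2}\,\frac{d}{d\omega}\log\Phi(i\omega)\,d\omega ,$$

and partial fractions give

$$\int_0^1\frac{\omega^2\,d\omega}{(c^2+\omega^2)(s^2+\omega^2)}=\frac{\pi}{2(c+s)}-\frac{\varphi(c)-\varphi(s)}{c^2-s^2}.$$

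Using this with $c=h$ and $c=r/q$, we obtain

$$-\frac\pi2\,\frac{Y'(s)}{Y(s)}=\frac{\varphi(h)-\varphi(s)}{h^2-s^2}+\frac{qr\theta_h+q^2\varphi(s)}{r^2-q^2s^2},\qquad\theta_h=\pi-\arctan\frac rq.\tag{7}$$

The second fraction is absent when $q=0$. For $\omega>0$ with $\omega\ne1$, we have $\operatorname{Re}\varphi(i\omega)=-\frac\omega2\log\left|\frac{1+\omega}{1-\omega}\right|<0$. The real part of (7) at $s=i\omega$ is therefore

$$\frac{\varphi(h)}{h^2+\omega^2}+\frac{qr\theta_h}{r^2+q^2\omega^2}+|\operatorname{Re}\varphi(i\omega)|\Big(\frac1{h^2+\omega^2}-\frac{q^2}{r^2+q^2\omega^2}\Big),$$

which is positive because $r>qh$.

Thus, as $\omega$ runs from $0$ to $\infty$, $\arg Y(i\omega)$ decreases strictly from $0$. Its limit is $-\pi$ if $q>0$ and $-\pi/2$ if $q=0$. By conjugate symmetry, $Y$ maps the extended imaginary axis bijectively onto a Jordan curve. By the argument principle, $Y$ maps the half-plane conformally onto the interior $\Omega$ of this curve.

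The domain $\Omega$ lies in the unit disc, and $-q\in\partial\Omega$. Its boundary consists of an arc $\Gamma=Y(i[-1,1])$ of the unit circle and one other smooth arc. Both have finite length, since the singularities of (7) at $\pm i$ are logarithmic. Points with $\operatorname{Im}y>0$ correspond to $\operatorname{Im}s<0$.

**Step 2: the choice of $h$.** By (7), as $h\to0$,

$$-Y'/Y\ \longrightarrow\ \tau_q:=\frac{2k(q)}{\pi\sqrt{1-q^2}}\qquad\text{uniformly on }[0,h].$$

Hence $1-Y(h)\sim\tau_qh$. By continuity in $h$, for $\gamma$ close to $1$ we can choose $h$ such that

$$Y(h)=y_*,\qquad h\sim\frac{(1-\gamma)(1+q)}{(1-q)\tau_q}.$$

The only pole of $\Phi Y'/Y$ in the half-plane is at $h$, because $\Phi$ vanishes at any zero of $Y$. Let $D$ be $\pi$ times its residue:

$$D=\frac{\pi(1+h^2)(1-q^2)}{2h}\Big(-\frac{Y'(h)}{Y(h)}\Big).$$

Substituting the asymptotics of $h$ gives the stated limit of $(1-\gamma)D$.

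**Step 3: a nonnegative potential.** For $y=Y(s)\in\Omega\setminus\{y_*\}$, let

$$U(y)=\frac{|y|^2}4-\frac12\operatorname{Re}\int^s\Phi\,\frac{Y'}{Y}\,ds .$$

This is single-valued because the residue is real. As distributions in $\Omega$, we have $\nabla^2 U=1-D\,\delta_{y_*}$. Also $4\,\partial U/\partial y=\bar y-\Phi(s)/y$. Both $U$ and its gradient extend continuously to $\partial\Omega$. At $s=\infty$, this follows from $\Phi Y'/Y=O(s^{-2})$ and $\Phi/Y\to-q$.

In polar coordinates $y=\varrho e^{i\vartheta}$,

$$\varrho\,U_\varrho=\tfrac12(\varrho^2-\operatorname{Re}\Phi),\qquad U_\vartheta=\tfrac12\operatorname{Im}\Phi.\tag{8}$$

On $\partial\Omega\setminus\Gamma$ we have $\Phi=|y|^2$, so $\nabla U=0$. On $\Gamma$ we have $U_\vartheta=0$ and $-U_\varrho=(\Phi-1)/2\ge0$. Hence $U$ is constant on $\partial\Omega$. Choose the constant of integration to make it zero there, and put $U=0$ outside $\Omega$.

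We claim that $U\ge0$. First suppose that $q>0$, and consider the segment $(-q,0)$, which corresponds to real $s>r/q$. There $J(s)\ge0$, so

$$Y(s)^2\le\frac{(qs-r)^2}{(s+h)^2}\le\frac{(qs-r)(qs+r)}{(s+h)(s-h)}=\Phi(s).$$

By (8), $U_\varrho\le0$ on this segment. Since $U(-q)=0$, we get $U\ge0$ on it.

Next, for any $q$, $\operatorname{Im}\Phi(s)$ has the sign of $\operatorname{Im}s$. Thus $U_\vartheta<0$ in the upper half of $\Omega$. From any point there, move counterclockwise along its circle about the origin until reaching $\partial\Omega$ or the segment $(-q,0)$. The function $U$ decreases along this path and ends at a nonnegative value. Symmetry and continuity prove the claim.

**Step 4: the inequality.** Let $\nu$ be the nonnegative measure $\frac12(\Phi-1)\,d\vartheta$ on $\Gamma$. For smooth $\chi$, Green's identity gives

$$\int_\Omega U\,\nabla^2\chi\,dA=\mathcal L(\chi):=\int_\Omega\chi\,dA+\int_\Gamma\chi\,d\nu-D\chi(y_*).$$

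Taking $\chi=1$ gives $\mathcal L(1)=0$, so $\nu(\Gamma)=D-\mathrm{area}(\Omega)\ge D-\pi$. For $y'\ne y_*$, take $\chi=\frac12\log(|y-y'|^2+\eta^2)$ and let $\eta\to0$. This gives $\mathcal L(\log|\cdot-y'|)=2\pi U(y')$.

We can write $p(\zeta(y))=c\,(y+q)^{-\deg p}\prod_i(y-y_i)$. No $y_i$ equals $y_*$, since $p(1)=1$. Because $U(-q)=0$,

$$\mathcal L(\log|p\circ\zeta|)=2\pi\sum_iU(y_i)\ge0.$$

Let $M=\max_{|\zeta|=\gamma}|p|$. The function $\log|p\circ\zeta|$ vanishes at $y_*$ and is at most $\log M$ on $\Gamma$. Therefore

$$\nu(\Gamma)\log(1/M)\le\int_\Omega\log|p\circ\zeta|\,dA.$$

This proves the lemma when $M<1$. The case $M\ge1$ is immediate. ∎

**Lemma 4.** *For $\gamma$ close to $1$, there is $\Lambda=\Lambda(\gamma,q)$ with $\Lambda\sim2(1-q)(1-\gamma)S(q)$ such that, for all $t$ and all coefficients $K$,*

$$\max_{|\zeta|=\gamma}|p_t|\ge e^{-\Lambda A_t},\qquad\max_{|\zeta|\le2}|p_t|\le e^{5A_t},\qquad\text{where }A_t=E_t+1+\frac{2\log(2L_t)}{(1-q^2)^2}.$$

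*Proof.* Substitute $w=1/(\zeta(y)-\lambda)=(y+q)/(\gamma(1-q^2))$ in Lemma 2. This gives

$$\int_{|y|<1}\log^+|p_t\circ\zeta|\,dA\le\pi\log(2L_t)+\frac\pi2(1-q^2)^2(E_t+1)=\frac\pi2(1-q^2)^2A_t.$$

Lemma 3 now gives the first bound with $\Lambda=\pi(1-q^2)^2/(2(D-\pi))$, which has the stated asymptotics. The second bound follows from (6) and $|\zeta-\lambda|\le3$. ∎

### Proof of Theorem 1

We may assume $v<\infty$. By Lemma 1, $E_t\le(v+o(1))\log t$ as $t\to\infty$. Hence

$$\limsup_{t\to\infty}A_t/\log t\le v+(1-q^2)^{-2}.\tag{9}$$

Let $|\zeta|<\gamma$. For large $n$, the number $\zeta/\gamma$ is a convex combination of the $n$-th roots of unity. It is therefore an eigenvalue of a circulant stochastic matrix $P$. Apply Definition 1 to this chain and scale $e_0$ to infinity. Lemma 1 and Jensen's inequality give $\|p_t(\gamma P)\|_\infty\le\sqrt c\,t^{-a}$, and so $|p_t(\zeta)|\le\sqrt c\,t^{-a}$.

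The subharmonic functions $u_t=\log|p_t|/\log t$ thus satisfy $\limsup_t u_t\le-a$ pointwise on $|\zeta|<\gamma$. By Lemma 4 and (9), they are uniformly bounded above on $|\zeta|\le2$. Hartogs' lemma (Hörmander, 1990, Theorem 1.6.13) states that under these two conditions, $\limsup_t\max_{Z}u_t\le-a$ for every compact subset $Z$ of $|\zeta|<\gamma$.

Apply Hadamard's three-circles theorem with radii $\gamma'<\gamma<2$, and let $\gamma'\uparrow\gamma$. This gives $\limsup_t\max_{|\zeta|=\gamma}u_t\le-a$. Comparing with Lemma 4 and (9),

$$v\ge a/\Lambda-(1-q^2)^{-2}.$$

As $\gamma\to1$, we have $a/\Lambda\sim v^{\mathrm{TD}}/S(q)$. The last term is negligible, uniformly over $a>1/2$. ∎

## B Proofs for the Matching Controllers (Section 4.2)

Call a real rational function $f$ *admissible* if it has no poles in $\operatorname{Re}s\ge0$ and

$$f(\infty)=0,\qquad f(0)=1,\qquad\tau:=-f'(0)>0,\qquad|f(i\omega)|<1\ \text{ for }\omega\ne0.$$

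A minimal realization of such a function is a linear controller. Write $\|f\|^2=\frac1{2\pi}\int_{\mathbb R}|f(i\omega)|^2d\omega$, and define

$$\mathcal J_q(f)=\tau\,\Big\|\frac f{1-qf}\Big\|^2 .$$

**Lemma 5.** *Fix a linear controller with admissible $f$, and fix $q\in[0,1)$, $a>1/2$, and $\eta>0$. Let $\epsilon=(1+\eta)a\tau/(1-\gamma)$ and $T>0$. For $\gamma$ close to $1$, method (3) has rate $a$. Its noise level is the same in every $q$-mode, and satisfies*

$$\lim_{\gamma\to1}(1-\gamma)v=(1+\eta)\,a\,\mathcal J_q(f).$$

*Proof.* We first show that for $\gamma$ close to $1$ and $|\zeta|\le\gamma$, every eigenvalue $s$ of $F+\zeta BC$ has $\operatorname{Re}s<-a/\epsilon$. The characteristic polynomial is $\det(sI-F)(1-\zeta f(s))$.

Suppose that the claim fails along a sequence $\gamma\to1$. Since $F$ is Hurwitz, the offending eigenvalues eventually satisfy $|f(s)|\ge1/\gamma$. The maximum principle gives $\operatorname{Re}s<0$, so $\operatorname{Re}s\to0$. Admissibility then forces $s\to0$. Consequently,

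$$\frac1\gamma\le|f(i\operatorname{Im}s)|+(\tau+o(1))|\operatorname{Re}s|\le1+\frac{1+o(1)}{1+\eta}(1-\gamma),$$

which is a contradiction.

Let $\tilde\xi_t(x)=\xi_t(x)+F^{-1}BV^\pi(x)$, so that $e_t(x)=C\tilde\xi_t(x)$. Then

$$\tilde\xi_{t+1}=(I+\mu(t)\mathbf A)\tilde\xi_t+\mu(t)(I\otimes B)W_t,\qquad\mathbf A=I\otimes F+\gamma P\otimes BC.$$

Triangularizing $P$ shows that $\mathbf A+(a/\epsilon)I$ is Hurwitz. There is therefore an inner product in which $\langle\xi,\mathbf A\xi\rangle\le-(a/\epsilon)\|\xi\|^2$. The conditional second moment of $W_t$ is $O(1+\|\tilde\xi_t\|^2)$. Hence $d_t=\mathbb E\|\tilde\xi_t\|^2$ satisfies

$$d_{t+1}\le\Big(1-\frac{2a}{t+T}+\frac c{(t+T)^2}\Big)d_t+\frac c{(t+T)^2}.$$

Since $2a>1$, this gives $d_t=O(d_0t^{-2a}+1/t)$. The method has rate $a$.

In a $q$-mode, the vector $\sum_x\ell(x)\tilde\xi_t(x)$ follows the same recursion with matrix $F_\lambda=F+\lambda BC$ and noise $B\,\ell^\top W_t$. We have $\mathbb E[(\ell^\top W_t)^2]\to\sigma^2$, because $d_t\to0$. Let $\Sigma_t$ be $t+T$ times the second-moment matrix of this vector. It is bounded. With the Hurwitz matrix $Q=\epsilon F_\lambda+I/2$, it satisfies

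$$\Sigma_{t+1}=\Sigma_t+\frac{Q\Sigma_t+\Sigma_tQ^\top+\epsilon^2\sigma^2BB^\top+o(1)}{t+T}.$$

Thus $\Sigma_t$ converges to the solution of $Q\Sigma+\Sigma Q^\top+\epsilon^2\sigma^2BB^\top=0$, and

$$v=\epsilon\int_0^\infty e^{u/\epsilon}\,(Ce^{uF_\lambda}B)^2\,du .$$

As $\gamma\to1$, we have $\epsilon\to\infty$ and $F_\lambda\to F+qBC$. The limit is Hurwitz, since $|qf|<1$ on the closed right half-plane. By dominated convergence and Plancherel's theorem, the integral tends to $\|f/(1-qf)\|^2$. ∎

### Proof of Theorem 2

By Lemma 5, it suffices to find admissible functions $f_j$ with $\mathcal J_q(f_j)\to1/(2(1-q)S(q))$. Let $r=\sqrt{1-q^2}$ and

$$\psi_j(\omega)=q^2+r^2\,\frac{1+\omega^2+\dots+\omega^{2j-2}}{1+\omega^2+\dots+\omega^{2j}}.$$

These functions equal $1$ at zero and lie in $(q^2,1)$ elsewhere. They increase with $j$ to $\psi(\omega)=\min(1,q^2+r^2/\omega^2)$.

By spectral factorization, there is a real rational $O_j$ with no finite zeros or poles in $\operatorname{Re}s\ge0$ such that $|O_j(i\omega)|^2=\psi_j(\omega)$ and $O_j(0)=1$. For real $s>0$, the Poisson formula gives

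$$\log O_j(s)=\frac1\pi\int_0^\infty\frac{s\log\psi_j(\omega)}{s^2+\omega^2}\,d\omega.\tag{10}$$

Define

$$Y_j=\frac{r-qs}{r+qs}\,O_j,\qquad f_j=\frac{Y_j+q}{1+qY_j}.$$

Then $Y_j(0)=1$, $Y_j(\infty)=-q$, and $|Y_j|<1$ elsewhere on the closed half-plane. Letting $s\to0$ in (10) gives

$$-Y_j'(0)=\frac{2q}r+\frac1\pi\int_0^\infty\frac{\log(1/\psi_j)}{\omega^2}\,d\omega>0.$$

So $f_j$ is admissible. Since $f_j/(1-qf_j)=(Y_j+q)/(1-q^2)$,

$$\mathcal J_q(f_j)=\frac{-Y_j'(0)\,\|Y_j+q\|^2}{(1-q)(1+q)^3}.$$

On the imaginary axis, $|Y_j+q|^2=(\psi_j-q^2)+2q\operatorname{Re}(Y_j+q)$. Contour integration gives

$$\frac1\pi\int_{\mathbb R}\operatorname{Re}(Y_j(i\omega)+q)\,d\omega=\lim_{s\to\infty}s(Y_j(s)+q).$$

For $q>0$, (10) shows that this limit is $2r-\frac q\pi\int_0^\infty\log(\psi_j/q^2)\,d\omega$. Therefore

$$\|Y_j+q\|^2=\frac1\pi\int_0^\infty(\psi_j-q^2)\,d\omega+2qr-\frac{q^2}\pi\int_0^\infty\log\frac{\psi_j}{q^2}\,d\omega,$$

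where the last term is absent for $q=0$. By monotone convergence, the three integrals involving $\psi_j$ tend to

$$\int_0^\infty\frac{\log(1/\psi)}{\omega^2}\,d\omega=2-\frac{2q}r\arccos q,\qquad\int_0^\infty(\psi-q^2)\,d\omega=2r^2,\qquad\int_0^\infty\log\frac\psi{q^2}\,d\omega=\frac{2r}q\arccos q .$$

Hence $-Y_j'(0)\to2k(q)/(\pi r)$ and $\|Y_j+q\|^2\to2rk(q)/\pi$. We conclude that

$$\mathcal J_q(f_j)\to\frac{4k(q)^2}{\pi^2(1-q)(1+q)^3}=\frac1{2(1-q)S(q)}.\qquad∎$$

### Proof of Proposition 1

With $\kappa_I=0$, the pair $(V,V')$ is the state of a linear controller with

$$f(s)=\frac{\kappa_p(s+1)}{s^2+(1-\kappa_d+\kappa_p)s+\kappa_p},\qquad\tau=\frac{1-\kappa_d}{\kappa_p}.$$

The stated gains satisfy $(1-\kappa_d)^2=2\kappa_p\kappa_d$. This gives

$$|f(i\omega)|^2=\frac{\kappa_p^2(1+\omega^2)}{\kappa_p^2(1+\omega^2)+\omega^4},$$

so $f$ is admissible. Since $(1-q)\kappa_p=\kappa_d$, we have $f/(1-qf)=\kappa_p(s+1)/(s^2+s+\kappa_d)$. Its squared norm is $\kappa_p^2(1+\kappa_d)/(2\kappa_d)$. Thus $\mathcal J_q(f)=(1-\kappa_d^2)/(2(1-q))$, and Lemma 5 completes the proof. ∎

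## C Proof for Gain Adaptation (Section 5)

Define $p_t$, $G$, $E_t$, and $A_t$ from the realized coefficients. Lemma 4 holds on every sample path. We first replace Lemma 1 with a high-probability bound, and then account for the finite length of the cycle. As $\gamma\to1$, we have $N\to\infty$ uniformly over $\Delta\le1/2$, so we may assume $N\ge1$.

**The noisy states.** The error at the absorbing state remains zero. Let $\mathbf e$ be the $(t+1)\times m$ matrix with entries $e_j(x)/\sigma$ at the noisy states. For $0\le j<t$, let $\Xi_{jx}$ be the reward sign, and let

$$H_{jx}=\gamma\big(\mathbf 1\{X'_{x,j}=x\}-q\big)\,e_j(x)/\sigma.$$

Delete the last column of $G$, which is zero. The identity (5) holds on every sample path and gives $\mathbf e=G(\Xi+H)$. Hence

$$\mathbf e\,\Xi^\top/m=G(I+Z_1+Z_2),\qquad Z_1=\Xi\Xi^\top/m-I,\qquad Z_2=H\Xi^\top/m.\tag{11}$$

We have $\mathbb E\|Z_1\|_F^2\le t^2/m$. Now condition on all reward signs and on the transitions before iteration $j$. This determines $e_j$, and each entry in row $j$ of $Z_2$ has mean zero and variance at most $\mathrm{Stat}_j/m$. Let $\tilde Z_2$ be $Z_2$ with row $j$ set to zero whenever $\mathrm{Stat}_j>N$. Then $\mathbb E\|\tilde Z_2\|_F^2\le t^2N/m$.

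Put $\eta=\delta/20$. By Markov's inequality and the assumption on $m$, with probability at least $1-\delta$ both $\|Z_1\|_F\le\eta$ and $\|\tilde Z_2\|_F\le\eta$. We work on this event, assume that (4) fails, and show that $\mathrm{Opt}_t>\Delta$.

Since (4) fails, every $\mathrm{Stat}_j$ is at most $N$, so $\tilde Z_2=Z_2$. Also $\|\Xi\|_{\mathrm{op}}^2\le(1+\eta)m$. Taking norms in (11) gives

$$E_t\le\frac{1+\eta}{(1-2\eta)^2}\sum_{j\le t}\mathrm{Stat}_j\le\Big(1+\frac\delta2\Big)\sum_{j\le t}\mathrm{Stat}_j .$$

It follows that $E_t+\log(t+1)/(1-q^2)^2\le(1-\delta/2)N$. The remaining terms of $A_t$ are $O(1+\log N)$, with a constant depending only on $q$. For $\gamma$ close to $1$, we therefore have $A_t\le(1-\delta/3)N$.

**The cycle.** There is no noise on the cycle, so $e_t=p_t(\gamma P)e_0$ there. Write $p_t(\zeta)=\sum_jc_j\zeta^j$. The entries of $e_t$ on the cycle are the sums of $c_j\gamma^j$ over the residue classes of $j$ modulo $n$. By Lemma 4 and Cauchy's estimate, $|c_j|\le2^{-j}e^{5A_t}$. Hence

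$$\mathrm{Opt}_t\ge\sum_j|c_j|\gamma^j-2\sum_{j\ge n}|c_j|\gamma^j\ge e^{-\Lambda A_t}-2^{2-n}e^{5A_t}.$$

As $\gamma\to1$, we have $\Lambda N/\log(1/\Delta)\to1$. For $\gamma$ close to $1$, the first term on the right is thus at least $\Delta^{1-\delta/4}\ge2^{\delta/4}\Delta$. Since $n\ge10N$, the second term is at most $4e^{-N}$. Finally, $e^{-N}/\Delta\to0$ as $\gamma\to1$, uniformly over $\Delta\le1/2$. Therefore $\mathrm{Opt}_t>\Delta$ whenever $\gamma\ge\gamma_0(q,\delta)$, which proves Theorem 3. ∎
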